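# One-Switch Preferences without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchugina [3], amending Bell [4], showed that additive discounted utility has the one-switch property only if the discount function is a sum of two exponentials or linear times exponential. We determine how much of this conclusion survives when additivity across dates is dropped or weakened. Suppose single dated outcomes are ranked using a continuous discount function $D$. Call an extension of this ranking to sequences regular if it is continuous, increasing in outcomes, and respects dominance in cumulative utility. A regular one-switch extension exists if and only if $D$ is exponential, strictly log-convex, or strictly log-concave with a finite long-run discount rate $\rho$. In particular, hyperbolic discounting is compatible with the one-switch property. If $D$ is log-concave and $\rho=\infty$, every regular extension has $n-1$ switches on some pair of sequences with $n$ outcomes in total. We also give a lower bound on the factor by which a one-switch extension must depart from additivity on sequences spanning a period of length at most $L$. When $|D'+\rho D|$ is log-convex, as it is for all non-degenerate mixtures of exponentials, one explicit extension attains this bound for every $L$. For $D(t)=1/(1+\alpha t)$ the optimal factor is $(1+\sqrt{1+\alpha L})^2/(4\sqrt{1+\alpha L})$.

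---

This paper studies the limits of the characterisation of one-switch discount functions. Bell [4] proposed that the ranking of two sequences of dated outcomes should reverse at most once as both are postponed by a growing common delay. For discounted utility (DU), Anchugina [3, Corollary 17] completed his analysis by showing that this happens exactly when

$$
D(t)=ae^{-bt}+(1-a)e^{-(b+c)t}\qquad\text{or}\qquad D(t)=(1+ct)e^{-bt},\tag{1}
$$

with parameters that make $D$ a discount function. She also showed that the same requirement on single dated outcomes is far weaker. It holds whenever impatience is constant, strictly decreasing (DI) or strictly increasing (II) [3, Lemma 11].

The passage from the large class to the small one uses additivity across dates, an assumption that is empirically doubtful [9]. We therefore fix the ranking of single dated outcomes, and ask whether it has a well-behaved one-switch extension to sequences and how close to additive that extension can be.

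Every strictly DI discount function turns out to have such an extension. For the hyperbolic function $1/(1+\alpha t)$, one example is

$$
U(\mathbf x,\mathbf t)=\frac{S}{1+\ln\big(S\big/\sum_i u(x_i)e^{-\alpha t_i}\big)},\qquad S=\sum_i u(x_i).
$$

Among strictly II functions there is exactly one obstruction, an unbounded discount rate, and it forces arbitrarily many switches. We then compute the least possible departure from additivity for a class that includes all mixtures of exponentials. For hyperbolic discounting it is about 3% on sequences spanning one half-life of $D$, and it grows like the square root of the span.

Our constructions value a sequence as a single amount received at a single date. This idea goes back to Macaulay's duration [10]. It is used in the descriptive model of Scholten, Read and Sanborn [13] and, for time lotteries with exponential discounting, by Mu et al. [11]. Our two durations have the forms of a shortfall risk measure [7] and a certainty equivalent risk measure [14]. One-switch conditions for multiattribute utility are studied by Abbas and Bell [1, 2], and approximate versions of other axioms by Chambers and Echenique [5]. We know of no earlier treatment of the extension problem or of its optimal constant.

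Section 1 fixes notation. Section 2 characterises the discount functions that admit a regular one-switch extension, and answers a question left open in [3]. Section 3 proves the lower bound on the departure from additivity and constructs the optimal extension. Section 4 concludes.

## 1 Preliminaries

Outcomes and dates both lie in $[0,\infty)$. A sequence $\mathbf a=(\mathbf x,\mathbf t)$ gives outcomes $x_1,\dots,x_n$ at dates $t_1<\dots<t_n$. The set of such sequences is $\mathcal A_n$, and $\mathcal A=\bigcup_n\mathcal A_n$. Elements of $\mathcal A_1$ are *dated outcomes*. The *span* of $\mathbf a$ is $t_n-t_1$, and $\mathbf a$ is *null* if all its outcomes are zero. We write $\mathbf a+\sigma$ for $\mathbf a$ with every date increased by $\sigma\ge0$.

Throughout we fix a continuous, strictly increasing utility function $u$ with $u(0)=0$. We also fix a *continuous*, positive, strictly decreasing discount function $D$ with $D(0)=1$ and $D(t)\to0$. The additive DU value of $\mathbf a$ is

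$$
V(\mathbf a)=\sum_i u(x_i)D(t_i).
$$

**Definition 1** ([4, 3]). A weak order $\succcurlyeq$ has the *one-switch property* if, for all $\mathbf a,\mathbf b$, one of the following holds:

- the ranking of $\mathbf a+\sigma$ and $\mathbf b+\sigma$ does not depend on $\sigma$;
- for some $\sigma^*\ge0$, one of them is strictly preferred at all $\sigma<\sigma^*$ and the other at all $\sigma>\sigma^*$.

Replacing "strictly" by "weakly" gives the *weak one-switch property*.

A pair *has $j$ switches* if strict preference alternates along some $j+1$ increasing delays. Both properties exclude two switches.

We say that $\mathbf a'=(\mathbf x',\mathbf t')$ *dominates* $\mathbf a$ if $\sum_{t'_j\le t}u(x'_j)\ge\sum_{t_i\le t}u(x_i)$ for every $t$. In that case summation by parts gives

$$
\sum_j u(x_j')f(t_j')\ \ge\ \sum_i u(x_i)f(t_i)\quad\text{for every positive non-increasing }f.\tag{2}
$$

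The inequality is strict if $\mathbf a'$ is obtained from $\mathbf a$ by raising one outcome.

**Definition 2.** An *extension* of $(u,D)$ is a weak order on $\mathcal A$ whose restriction to $\mathcal A_1$ is represented by $u(x)D(t)$. It is *regular* if it satisfies:

- *Continuity.* For all $\mathbf b$ and $n$, the sets $\{\mathbf a\in\mathcal A_n:\mathbf a\succ\mathbf b\}$ and $\{\mathbf a\in\mathcal A_n:\mathbf a\prec\mathbf b\}$ are open in $\mathcal A_n$.
- *Monotonicity.* Raising one outcome gives a strictly preferred sequence.
- *Dominance.* If $\mathbf a'$ dominates $\mathbf a$, then $\mathbf a'\succcurlyeq\mathbf a$.

Dominance implies that zero outcomes can be inserted or deleted freely, and that postponing an outcome is never an improvement. An extension is *strictly impatient* if postponing a positive outcome always makes a sequence strictly worse. The order represented by $V$ is a regular, strictly impatient extension.

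Strict DI corresponds to strict log-convexity of $D$, and strict II to strict log-concavity [12, 3]. We include a short proof of the following known result.

**Lemma 3** ([3, Proposition 9 and Lemma 11]). *If the order represented by $u(x)D(t)$ has the one-switch property on $\mathcal A_1$, then $D$ is exponential, strictly log-convex or strictly log-concave.*

*Proof.* For $d>0$ let $f_d(t)=\ln D(t+d)-\ln D(t)$. Suppose $f_d(t)=f_d(t')$ with $t\ne t'$, and choose $x,y>0$ with $u(x)/u(y)=e^{f_d(t)}$. Then $(x,0)$ and $(y,d)$ are indifferent at two delays, hence at all delays, so $f_d$ is constant. By continuity, each $f_d$ is therefore constant, strictly increasing or strictly decreasing.

Since $f_d(t)=\sum_{j=0}^{m-1}f_{d/m}(t+jd/m)$, the same alternative holds for all rational $d$. Thus the second differences of $\ln D$ with rational steps are all zero, all positive or all negative. By continuity $\ln D$ is affine, strictly convex or strictly concave. ∎

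Call $U:\mathcal A\to[0,\infty)$ a *duration utility* if for every $\mathbf a$ there are $A\ge0$ and $\tau\ge0$ with $U(\mathbf a+\sigma)=A\,D(\tau+\sigma)$ for all $\sigma\ge0$.

**Lemma 4.** *If $D$ is exponential, strictly log-convex or strictly log-concave, then every duration utility represents an order with the one-switch property.*

*Proof.* For $A,A'>0$, the ratio $AD(\tau+\sigma)/\big(A'D(\tau'+\sigma)\big)$ is continuous in $\sigma$, and it is constant or strictly monotone. If $A$ or $A'$ is zero, the ranking does not depend on $\sigma$. ∎

The difficulty is to choose the duration $\tau$ compatibly with regularity. Adding a late outcome increases the duration, and the resulting loss must never outweigh the added utility.

When $\ln D$ is convex or concave we write $D(t)=\exp(-\int_0^t r)$. Here the *discount rate* $r$ is the right derivative of $-\ln D$, which is monotone on $(0,\infty)$. The *long-run rate* is $\rho=\lim_{t\to\infty}r(t)\in[0,\infty]$. It is finite when $D$ is log-convex, although $r$ may then be unbounded near $0$.

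## 2 One-switch extensions

### 2.1 Constructing an extension

**Proposition 5.** *Let $D$ be exponential, strictly log-convex, or strictly log-concave with $\rho<\infty$. Then $(u,D)$ has a regular, strictly impatient extension with the one-switch property.*

*Proof.* Let $k:\mathbb R\to(0,\infty)$ be continuous and strictly decreasing with $k(0)=1$. It will be chosen below. For non-null $\mathbf a$ put $S=\sum_iu(x_i)$ and define $\tau=\tau(\mathbf a)$ by

$$
\sum_i u(x_i)\,k(t_i-\tau)=S.\tag{3}
$$

The left side is continuous and strictly increasing in $\tau$. It is at most $S$ at $t_1$ and at least $S$ at $t_n$. Hence $\tau$ is unique, lies in $[t_1,t_n]$, and depends continuously on $\mathbf a$. Set $U(\mathbf a)=S\,D(\tau)$, and $U=0$ on null sequences.

Then $U(x,t)=u(x)D(t)$. Since $0\le U\le S$, the function $U$ is also continuous at null sequences. We have $\tau(\mathbf a+\sigma)=\tau(\mathbf a)+\sigma$, so Lemma 4 gives the one-switch property. Postponing a positive outcome strictly increases $\tau$ and leaves $S$ unchanged, which gives strict impatience.

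It remains to prove dominance and monotonicity. Let $\mathbf a'$, with values $S'$ and $\tau'$, dominate $\mathbf a$. We may assume that $\mathbf a$ is not null. We have $S'\ge S$, strictly if an outcome has been raised. If $\tau'\le\tau$, both properties follow.

Suppose instead that $\tau'=\tau+h$ with $h>0$. Let $Z$ be the random variable equal to $t_i-\tau$ with probability $u(x_i)/S$. Then $Z\ge-\tau$ and $\mathbb E\,k(Z)=1$. By (3) for $\mathbf a'$, and (2) with $f(t)=k(t-\tau')$,

$$
S'\ \ge\ S\ \mathbb E\,k(Z-h),
$$

strictly if an outcome has been raised. It therefore suffices to choose $k$ so that

$$
\mathbb E\,k(Z-h)\ \ge\ Q:=\frac{D(\tau)}{D(\tau+h)}.\tag{4}
$$

*(a) Bounded discount rate.* Suppose $r\le b$. This covers the exponential and log-concave cases, with $b=\rho$. Take $k(z)=e^{-bz}$. Then $\mathbb E\,k(Z-h)=e^{bh}\ge Q$.

*(b) Log-convex $D$.* Take

$$
k(z)=\begin{cases}D(z)^2,&z\ge0,\\ D(-z)^{-2},&z<0,\end{cases}
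\qquad\text{so that}\qquad \ln k(z)=-2\int_0^z r(|y|)\,dy.
$$

If $|z|\le\tau$ and $y\geq 0$, then $|z-y|\le\tau+y$. Since $r$ is non-increasing,

$$
\frac{k(z-h)}{k(z)}=\exp\Big(2\int_0^h r(|z-y|)\,dy\Big)\ge\exp\Big(2\int_0^h r(\tau+y)\,dy\Big)=Q^2.
$$

For $z>\tau$ we use only $k(z-h)\ge k(z)$. With $q=\mathbb E[k(Z)\mathbf 1_{\{Z\le\tau\}}]$, these bounds give

$$
\mathbb E\,k(Z-h)\ge qQ^2+1-q.
$$

We claim that $q\ge\frac12$. If $\tau=0$, then $Z\ge0$ and $\mathbb E\,k(Z)=1$ force $Z=0$, so $q=1$. If $\tau>0$, put $\theta=k(\tau)<1$. Since $k(Z)\le k(-\tau)=1/\theta$, we have $\mathbb P(Z\le\tau)\ge\theta q$. Hence

$$
1-q\le\theta\,\mathbb P(Z>\tau)\le\theta(1-\theta q),
$$

which rearranges to $q\ge1/(1+\theta)>\frac12$.

As $Q\ge1$, we conclude that $\mathbb E\,k(Z-h)\ge(Q^2+1)/2\ge Q$. This is (4). ∎

The formula in the introduction is case (a) with $b=\alpha$. Case (b) also handles functions such as $e^{-\sqrt t}$, whose discount rate is unbounded near the present.

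### 2.2 Unbounded discount rates and multiple switches

The next lower bound applies to every regular extension. It assumes neither separability nor the existence of a duration.

**Proposition 6.** *Suppose that $\sup_t D(t)/D(t+1)=\infty$, and let $\succcurlyeq$ be a regular extension of $(u,D)$. For every $n\ge2$, some pair of sequences with $n$ outcomes in total has $n-1$ switches.*

*Proof.* For $j=1,\dots,n$ we construct sequences $\mathbf a_j,\mathbf b_j$ and delays $\sigma_1<\dots<\sigma_j$ such that:

1. the two sequences together contain $j$ positive outcomes, of total utility less than $u(1)$, and all their dates are at least $n-j$;
2. strict preference between them alternates along $\sigma_1,\dots,\sigma_j$, ending with $\mathbf a_j+\sigma_j\succ\mathbf b_j+\sigma_j$.

Start with $\mathbf a_1=(\frac12,n-1)$, $\mathbf b_1=(0,n-1)$ and $\sigma_1=0$.

Given stage $j<n$, put $\mathbf b_{j+1}=\mathbf a_j$. Obtain $\mathbf a_{j+1}$ from $\mathbf b_j$ by adding an outcome $\varepsilon>0$ at date $n-j-1$. Adding a zero outcome changes no ranking. By continuity, for small $\varepsilon$ the $j$ existing strict rankings persist, and condition 1 holds as well. Fix such an $\varepsilon$. By dominance, for every $\sigma$,

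$$
\mathbf a_{j+1}+\sigma\succcurlyeq(\varepsilon,\,n-j-1+\sigma)\qquad\text{and}\qquad(1,\,n-j+\sigma)\succcurlyeq\mathbf b_{j+1}+\sigma.
$$

The ratio $D(t)/D(t+1)$ is unbounded, but it is bounded on compact sets. So some $\sigma_{j+1}>\sigma_j$ satisfies

$$
u(\varepsilon)D(n-j-1+\sigma_{j+1})>u(1)D(n-j+\sigma_{j+1}).
$$

At this delay $\mathbf a_{j+1}$ is strictly preferred, which completes the step. After stage $n$, delete the zero outcome. ∎

The number $n-1$ cannot be increased in general. Take $D(t)=e^{-t^2}$ and the additive extension. For a pair with $n$ outcomes in total, the difference of values at delay $\sigma$ is $e^{-\sigma^2}$ times a linear combination of at most $n$ real exponentials in $\sigma$. It changes sign at most $n-1$ times.

Propositions 5 and 6 combine into a characterisation.

**Corollary 7.** *The pair $(u,D)$ has a regular extension with the one-switch property if and only if $D$ is*

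- *exponential, or*
- *strictly log-convex, or*
- *strictly log-concave with a finite long-run rate.*

*Proof.* *"If".* This is Proposition 5.

*"Only if".* By Lemma 3, it is enough to exclude a log-concave $D$ with $\rho=\infty$. In that case $D(t)/D(t+1)\ge e^{r(t)}\to\infty$, and Proposition 6 gives two switches. ∎

For example, the constant sensitivity function $e^{-t^p}$ of [6] has a regular one-switch extension when $0<p\le1$. When $p>1$, no regular extension has a finite bound on the number of switches.

### 2.3 The one-switch property without monotonic impatience

So far dated outcomes have been valued by a product $u(x)D(t)$. After Lemma 11 of [3], it is asked whether the one-switch property forces monotonic impatience without a DU representation. It does not, even if the property holds for all sequences. The example uses a two-term form of the kind studied in [1].

**Proposition 8.** *Let $v(x,t)=xe^{-t}+\frac14e^{-2t}\sin x$. The order represented by $\sum_iv(x_i,t_i)$ is continuous, monotone and strictly impatient, and it has the one-switch property on $\mathcal A$. On dated outcomes it exhibits neither DI nor II, even in the weak sense.*

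*Proof.* We have $v(0,t)=0$, $\partial v/\partial x>0$, and $\partial v/\partial t<0$ for $x>0$. The difference between the values of two sequences at delay $\sigma$ has the form $e^{-\sigma}(A+Be^{-\sigma})$. This gives the one-switch property.

For $0<x<2\pi$, choose $s>0$ with $2\pi e^{-s}=v(x,0)$, so that $(x,0)\sim(2\pi,s)$. Then

$$
v(x,\sigma)-v(2\pi,s+\sigma)=\tfrac14\big(e^{-2\sigma}-e^{-\sigma}\big)\sin x.
$$

If $x<\pi$, a common delay strictly favours the later outcome, which violates II. If $x>\pi$, it strictly favours the earlier outcome, which violates DI. ∎

## 3 Approximate additivity

In this section $D$ is either strictly log-convex (the *DI case*) or strictly log-concave with $\rho<\infty$ (the *II case*). We measure the departure from additivity by the largest advantage in additive value that an extension may fail to respect.

**Definition 9.** Let $K\ge1$ and $L>0$. An extension is *$(K,L)$-additive* if $V(\mathbf a)>KV(\mathbf b)$ implies $\mathbf a\succ\mathbf b$ whenever $\mathbf a$ and $\mathbf b$ each have span at most $L$.

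Only the spans are restricted. The sequences may start arbitrarily late.

### 3.1 A lower bound

Put $g(t)=e^{\rho t}D(t)$. This function is strictly decreasing in the DI case and strictly increasing in the II case. Since $r\to\rho$,

$$
\lim_{\sigma\to\infty}\frac{g(t+\sigma)}{g(\sigma)}=1\quad\text{for every }t\ge0.\tag{5}
$$

Fix $L$. For $\tau\in[0,L]$, define $p\in[0,1]$ by $g(\tau)=1-p+p\,g(L)$, and set

$$
R(\tau,\sigma)=\frac{g(\tau+\sigma)}{(1-p)g(\sigma)+p\,g(L+\sigma)},\qquad
\kappa_D(L)=\sup_{0\le\tau\le L,\ \sigma\ge0}\max\Big\{R(\tau,\sigma),\frac1{R(\tau,\sigma)}\Big\}.
$$

We have $R(\tau,0)=1$, and $R(\tau,\sigma)\to1$ as $\sigma\to\infty$ by (5). Thus $R$ compares a dated outcome with a two-outcome sequence whose additive value matches it both now and asymptotically.

To illustrate, let $D(t)=1/(1+t)$. Compare utility 4 at date 2 with utilities 1 and 3 at dates 0 and 8. Their additive values agree at delay 0, and their ratio tends to 1 at long delays. At delay 3 the values are $2/3$ and $1/2$. A one-switch order cannot follow this rise and fall of the ratio.

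**Proposition 10.** *If an extension of $(u,D)$ has the weak one-switch property and is $(K,L)$-additive, then $K\ge\kappa_D(L)$. Regularity is not required.*

*Proof.* For $0\le v\le u(1)$, write $[v,t]$ for the dated outcome with utility $v$ at date $t$. All sequences below have span at most $L$ and satisfy $0<KV(\mathbf a)<u(1)$. Define the present equivalent

$$
P(\mathbf a)=\sup\{v\in[0,u(1)]:\mathbf a\succcurlyeq[v,0]\}.
$$

By $(K,L)$-additivity, $V/K\le P\le KV$. By transitivity, $\mathbf a\succcurlyeq\mathbf b$ implies $P(\mathbf a)\ge P(\mathbf b)$. A dated outcome $\mathbf c$ is indifferent to $[V(\mathbf c),0]$, so

$$
V(\mathbf c)<P(\mathbf a)\ \Rightarrow\ \mathbf a\succ\mathbf c,\qquad V(\mathbf c)>P(\mathbf a)\ \Rightarrow\ \mathbf c\succ\mathbf a.\tag{6}
$$

Let $\beta_-$ and $\beta_+$ be the lower and upper limits of $P(\mathbf a)/V(\mathbf a)$ as $V(\mathbf a)\to0$ over these sequences. Both lie in $[1/K,K]$.

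Fix $\tau\in[0,L]$, $\sigma_1>0$ and $\theta\in(0,1)$, and write $R=R(\tau,\sigma_1)$. Choose $\sigma_2>\sigma_1$ with $\theta<R(\tau,\sigma_2)<1/\theta$. For small $\lambda>0$, let $\mathbf a_\lambda$ give utility $\lambda(1-p)$ at date $0$ and utility $\lambda pe^{\rho L}$ at date $L$. Let $\mathbf c_\lambda=[\lambda e^{\rho\tau},\tau]$. Then

$$
V(\mathbf c_\lambda+\sigma)=R(\tau,\sigma)\,V(\mathbf a_\lambda+\sigma).
$$

Since $V(\mathbf a_\lambda+\sigma)\le V(\mathbf a_\lambda)$, for all sufficiently small $\lambda$ we have

$$
\theta\beta_-<\frac{P(\mathbf a_\lambda+\sigma)}{V(\mathbf a_\lambda+\sigma)}<\frac{\beta_+}{\theta}\qquad\text{for every }\sigma\ge0.\tag{7}
$$

*The bound $K\ge R$.* Let $\mathbf c=\mathbf c_{\theta^2\beta_-\lambda}$. By (6) and (7), $\mathbf a_\lambda$ is strictly preferred to $\mathbf c$ at delays $0$ and $\sigma_2$. Two switches are excluded, so $\mathbf a_\lambda+\sigma_1\succcurlyeq\mathbf c+\sigma_1$. By (6),

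$$
P(\mathbf a_\lambda+\sigma_1)\ge\theta^2\beta_-R\,V(\mathbf a_\lambda+\sigma_1)
$$

for all small $\lambda$. Choose $\mathbf b$ with $V(\mathbf b)$ sufficiently small and $P(\mathbf b)\le\beta_-V(\mathbf b)/\theta$. Then choose $\lambda$ with $KV(\mathbf a_\lambda+\sigma_1)=\theta V(\mathbf b)$. Now $\mathbf b\succ\mathbf a_\lambda+\sigma_1$, so

$$
\frac{\beta_-V(\mathbf b)}{\theta}\ge P(\mathbf b)\ge P(\mathbf a_\lambda+\sigma_1)\ge\frac{\theta^3\beta_-R\,V(\mathbf b)}{K}.
$$

Hence $K\ge\theta^4R$.

*The bound $K\ge1/R$.* Let $\mathbf c=\mathbf c_{\theta^{-2}\beta_+\lambda}$. This time $\mathbf c$ is strictly preferred at delays $0$ and $\sigma_2$, and so weakly preferred at $\sigma_1$. Therefore

$$
P(\mathbf a_\lambda+\sigma_1)\le\theta^{-2}\beta_+R\,V(\mathbf a_\lambda+\sigma_1)
$$

for all small $\lambda$. Choose $\mathbf b$ with $V(\mathbf b)$ sufficiently small and $P(\mathbf b)\ge\theta\beta_+V(\mathbf b)$. Then choose $\lambda$ with $\theta V(\mathbf a_\lambda+\sigma_1)=KV(\mathbf b)$. Now $\mathbf a_\lambda+\sigma_1\succ\mathbf b$, so $\theta\beta_+V(\mathbf b)\le\theta^{-3}\beta_+RK\,V(\mathbf b)$. Hence $K\ge\theta^4/R$.

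Let $\theta\to1$ and take the supremum over $\tau$ and $\sigma_1$. ∎

It is useful to describe $R$ through the function

$$
\varphi_\sigma(y)=g\big(g^{-1}(y)+\sigma\big),
$$

defined on the range of $g$. Let $\ell_\sigma$ be the affine function that agrees with $\varphi_\sigma$ at $1$ and at $g(L)$. Then

$$
R(\tau,\sigma)=\frac{\varphi_\sigma(g(\tau))}{\ell_\sigma(g(\tau))}.\tag{8}
$$

This shows that Proposition 10 is a quantitative form of the characterisation in [3]: *$\kappa_D(L)=1$ for all $L$ if and only if $D$ has one of the forms (1).* Indeed, if $\kappa_D\equiv1$, every $\varphi_\sigma$ is affine. Then $V(\mathbf a+\sigma)=e^{-\rho\sigma}\sum_i u(x_i)e^{-\rho t_i}\varphi_\sigma(g(t_i))$ is a duration utility, so Lemma 4 and [3, Corollary 17] apply. For the converse, apply Proposition 10 to $V$ with $K=1$.

### 3.2 An optimal extension

The lower bound suggests replacing each sequence by the dated outcome that matches its additive value in two situations: when the sequence starts immediately, and in the limit of long delays. That rule is in general discontinuous, because an arbitrarily small early outcome changes the starting date. We repair it by optimising over all possible starting dates.

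**Proposition 11.** *In either the DI case or the II case, suppose that $D$ is continuously differentiable on $(0,\infty)$ and that $|D'+\rho D|$ is log-convex there. Then $(u,D)$ has a regular one-switch extension that is $(\kappa_D(L),L)$-additive for every $L>0$ simultaneously.*

*Proof.* For non-null $\mathbf a$ and $s\in\mathbb R$, write $z_+=\max\{z,0\}$ and put

$$
w_i=u(x_i)e^{-\rho t_i},\qquad W=\sum_iw_i,\qquad G_s=\sum_iw_i\,g\big((t_i-s)_+\big),\qquad m_s=g^{-1}(G_s/W).
$$

The number $m_s\ge0$ is well defined because $G_s/W$ is an average of values of $g$. Define

$$
\tau^*=\min_{s\in\mathbb R}\,(s+m_s),\qquad U^*(\mathbf a)=W\,g(\tau^*),\tag{9}
$$

and put $U^*=0$ on null sequences.

*Step 1. The function $\varphi_\sigma$ is concave in the DI case and convex in the II case.* It is continuous, and its derivative at $y=g(t)$, for $t>0$, is $g'(t+\sigma)/g'(t)$. This is non-decreasing in $t$, because $|g'|=e^{\rho t}|D'+\rho D|$ is log-convex. The claim follows since $g$ decreases in the DI case and increases in the II case.

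*Step 2. The minimum in (9) is attained at some $s\in[t_1,t_n]$.* For $s\ge t_n$ we have $s+m_s=s$. For $s=t_1$ and $h\ge0$,

$$
g(m_{s-h})=\sum_i\frac{w_i}{W}\,\varphi_h\big(g(t_i-s)\big),\qquad g(m_s+h)=\varphi_h\Big(\sum_i\frac{w_i}{W}\,g(t_i-s)\Big).
$$

By Jensen's inequality and Step 1, the first quantity is at most the second in the DI case and at least the second in the II case. In both cases $m_{s-h}\ge m_s+h$. So values of $s$ outside $[t_1,t_n]$ give no improvement, and the claim follows by continuity in $s$. It also follows that $t_1\le\tau^*\le t_n$.

*Step 3. $U^*$ represents a continuous one-switch extension.* For a dated outcome, $\tau^*=t_1$, so $U^*(x,t)=u(x)D(t)$. A delay $\sigma$ multiplies every $w_i$ by $e^{-\rho\sigma}$ and adds $\sigma$ to $\tau^*$. Hence

$$
U^*(\mathbf a+\sigma)=We^{\rho\tau^*}D(\tau^*+\sigma),
$$

and Lemma 4 applies. On sequences with dates in $[0,H]$, the minimum in (9) may be taken over the fixed compact set $[0,H]$. So $U^*$ is continuous at non-null sequences. The bound $U^*\le W\max\{1,g(H)\}$ gives continuity at null sequences.

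*Step 4. Dominance and monotonicity.* For $s\ge0$ let $U_s=Wg(s+m_s)$. By Step 2, $U^*=\max_{s\ge0}U_s$ in the DI case and $U^*=\min_{s\ge0}U_s$ in the II case, and these extrema are attained.

Let $\mathbf a'$ dominate a non-null $\mathbf a$, and mark its quantities with primes. The functions $e^{-\rho t}$ and $e^{-\rho t}g((t-s)_+)$ are positive and non-increasing in $t$. For the second, note that it equals $e^{-\rho t}$ when $t\le s$ and $e^{-\rho s}D(t-s)$ when $t\ge s$. By (2), $W'\ge W$ and $G'_s\ge G_s$, both strictly if an outcome has been raised. Consider

$$
F(\sigma)=\frac{W'g(\sigma+m'_s)}{W\,g(\sigma+m_s)},\qquad\sigma\ge0.
$$

This function is monotone, because $\ln g$ is convex or concave. It equals $G'_s/G_s$ at $0$ and tends to $W'/W$ by (5). Therefore

$$
U'_s/U_s=F(s)\ge\min\{G'_s/G_s,\ W'/W\}\ge1,
$$

with the last inequality strict if an outcome has been raised. Both conclusions pass to the attained maximum or minimum over $s$.

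*Step 5. Comparison with $V$.* Let $\mathbf a$ have span at most $L$, and write $\kappa=\kappa_D(L)$. Choose a minimising $s\in[t_1,t_n]$ and put $z_i=(t_i-s)_+$. Then the $z_i$ and $m_s$ lie in $[0,L]$, and $z_i+s\ge t_i$. By (8) and the fact that $\ell_s$ is affine,

$$
U^*(\mathbf a)=R(m_s,s)\,W\ell_s\big(g(m_s)\big)=R(m_s,s)\sum_iw_i\,\ell_s\big(g(z_i)\big).\tag{10}
$$

Note also that $U_0=\sum_iw_ig(t_i)=V(\mathbf a)$.

In the DI case, $\varphi_s$ lies above its chord and $g$ decreases, so $\ell_s(g(z_i))\le g(z_i+s)\le g(t_i)$. With (10) and $U^*\ge U_0$, this gives

$$
V(\mathbf a)\le U^*(\mathbf a)\le\kappa V(\mathbf a).
$$

In the II case, $\ell_s(g(z_i))\ge g(z_i+s)\ge g(t_i)$ and $U^*\le U_0$, so

$$
V(\mathbf a)/\kappa\le U^*(\mathbf a)\le V(\mathbf a).
$$

In either case, $V(\mathbf a)>\kappa V(\mathbf b)$ implies $U^*(\mathbf a)>U^*(\mathbf b)$ for sequences of span at most $L$. ∎

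**Corollary 12.** *Under the hypotheses of Proposition 11, $(u,D)$ has a $(K,L)$-additive one-switch extension if and only if $K\ge\kappa_D(L)$. The threshold is the same for the weak one-switch property, and the same whether or not regularity is required.*

The hypotheses hold for every mixture $D(t)=\int e^{-\lambda t}\,d\nu(\lambda)$, where $\nu$ is a non-degenerate probability measure on $(0,\infty)$. Here $\rho$ is the infimum of the support of $\nu$. By Hölder's inequality $D$ is strictly log-convex, and

$$
|D'+\rho D|=\int(\lambda-\rho)e^{-\lambda t}\,d\nu(\lambda)
$$

is log-convex. This class contains the generalised hyperbolic functions $(1+\alpha t)^{-\beta/\alpha}$ of [8] and the functions $e^{-t^p}$ with $0<p<1$. The hypotheses also hold for the non-exponential functions in (1), for which $|D'+\rho D|$ is a multiple of an exponential. For those functions, (9) returns $V$ itself.

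### 3.3 Hyperbolic discounting and long sequences

**Proposition 13.** *For $D(t)=1/(1+\alpha t)$ with $\alpha>0$, the least $K$ for which a $(K,L)$-additive one-switch extension exists is*

$$
\kappa_D(L)=\frac{\big(1+\sqrt{1+\alpha L}\,\big)^2}{4\sqrt{1+\alpha L}}.
$$

*Proof.* By Corollary 12 it suffices to compute $\kappa_D(L)$. Rescale time so that $\alpha=1$, and put $\delta=(1+L)^{-1/2}$. Here $\rho=0$ and $g=D$, and

$$
\varphi_\sigma(y)=\frac{y}{1+\sigma y},\qquad \ell_\sigma(y)=\frac{y+\sigma\delta^2}{(1+\sigma)(1+\sigma\delta^2)}.
$$

For $y=g(\tau)\in[\delta^2,1]$, formula (8) gives

$$
R(\tau,\sigma)=\frac{(1+\sigma)(1+\sigma\delta^2)}{1+\sigma(y+\delta^2/y)+\sigma^2\delta^2}\ge1.
$$

This is largest at $y=\delta$, where it equals $1+\sigma(1-\delta)^2/(1+\sigma\delta)^2$. The latter is largest at $\sigma=1/\delta$, with value $(1+\delta)^2/(4\delta)$. This equals the stated expression. ∎

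The optimal factor is about $1.03$ for $\alpha L=1$, exactly $4/3$ for $\alpha L=8$, and exactly $3.025$ for $\alpha L=99$.

When $\rho=0$, the extension (9) need not be strictly impatient, since it can ignore a small postponement of an outcome that precedes the minimising $s$. For hyperbolic discounting, strict impatience can be restored at an arbitrarily small cost. Let $U^\circ$ and $\tau^\circ$ come from case (a) of Proposition 5 with $b=2\alpha$. Since $-D'(t)e^{2\alpha t}$ is non-decreasing, $D(t)$ is a concave function of $e^{-2\alpha t}$. Jensen's inequality then gives $U^\circ\ge V$. For $0<\eta<1$, the duration $(1-\eta)\tau^*+\eta\tau^\circ$ yields the utility

$$
U_\eta=\Big(\frac{1-\eta}{U^*}+\frac{\eta}{U^\circ}\Big)^{-1}.
$$

It represents a regular, strictly impatient one-switch extension, and $V\le U_\eta\le U^*/(1-\eta)$.

Finally, DI and II behave differently as the span grows.

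**Proposition 14.** *Assume the hypotheses of Proposition 11.*

*(a) In the DI case, $\sup_L\kappa_D(L)<\infty$ if and only if $\inf_te^{\rho t}D(t)>0$.*

*(b) In the II case, $\kappa_D(L)\le2$ for every $L$.*

*(c) For $0<\gamma<1$, the function $D(t)=(1+t)^\gamma e^{-t}$ satisfies these hypotheses, and $\kappa_D(L)\le2^{1-\gamma}$ for every $L$.*

*Proof.* *(a)* If $\inf g>0$, the numerator and denominator of $R$ both lie in $[\inf g,1]$. Otherwise $g\to0$. Then, as $L\to\infty$, we have $1-p\to g(\tau)$ and

$$
R(\tau,\sigma)\to\frac{g(\tau+\sigma)}{g(\tau)g(\sigma)}.
$$

By (5) this tends to $1/g(\tau)$ as $\sigma\to\infty$, which is unbounded in $\tau$.

*(b)* The convex function $\ln g'$ is non-increasing. Otherwise $g$ would grow exponentially, contradicting $r\to\rho$. Thus $g$ is concave, and $g(L+\sigma)-g(\sigma)\le g(L)-1$. Together with Step 1 of Proposition 11, this gives

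$$
1\le\frac1{R(\tau,\sigma)}\le\frac{g(\sigma)+g(\tau)-1}{g(\sigma+\tau)}\le2.\tag{11}
$$

*(c)* The rate $r(t)=1-\gamma/(1+t)$ is positive and increases strictly to $\rho=1$. The function $D'+D=\gamma(1+t)^{\gamma-1}e^{-t}$ is log-convex. With $z=\sigma+\tau$, concavity of $y^\gamma$ gives

$$
g(\sigma)+g(\tau)\le2^{1-\gamma}(2+z)^\gamma\le2^{1-\gamma}\big((1+z)^\gamma+2^\gamma-1\big)\le2^{1-\gamma}g(z)+1.
$$

Now apply (11). ∎

Every function in (1) is asymptotic to a positive multiple of $e^{-bt}$ or of $te^{-bt}$. So no function in part (c) lies within a constant factor of any function in (1). Yet, given $\varepsilon>0$, taking $\gamma$ close to 1 produces a regular one-switch order that is additive up to the factor $1+\varepsilon$ on all sequences.

## 4 Discussion

The characterisation of Bell and Anchugina depends on additivity in a way that can be measured. Without additivity, a regular one-switch order on sequences restricts a continuous discount function only slightly more than the one-switch property for dated outcomes does. The single further condition is that the long-run rate be finite. Under hyperbolic discounting, double switches can therefore be avoided by changing how outcomes are combined. Under a log-concave discount function with an unbounded rate, no regular way of combining them avoids double switches.

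Approximate additivity does not restore the forms (1), even up to a constant factor, as Proposition 14(c) shows. It does exclude hyperbolic discounting once sequences are long enough, and Proposition 13 gives the exact span at which this happens.

Two questions remain open. The lower bound of Proposition 10 holds for every non-exponential discount function in Corollary 7, but we have shown that it is attained only when $|D'+\rho D|$ is log-convex. We have also not determined the optimal factor when two or more switches are allowed.
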